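# The Modulation Identity Needs No Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

The modulation identity of Geertsema and Geertsema (2026), $\mathcal I=J\operatorname{diag}(m)$, converts sensitivity to training targets into sensitivity to sample weights. It was proved for twice differentiable models at stationary points with an invertible Hessian. We remove both hypotheses.

For minimisation over an arbitrary model class with an arbitrary regulariser, both sensitivities of the training outputs exist at almost every target vector and obey the identity. For scalar losses, so does every held-out prediction for which the two sides exist. For definable models, including ReLU and attention networks, and generic targets, the identity holds on every branch of stationary points, however degenerate. There it extends to finite changes of weight and to influence of every order.

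We also show where the identity stops. For the interpolant selected by gradient flow in an analytic model, it holds for all predictions exactly when the output gradients satisfy the Frobenius condition. For overparameterised one-hidden-layer tanh networks it fails almost everywhere: the residuals vanish and influence does not.

## 1 Introduction

This paper extends the modulation identity

$$
\mathcal I=J\operatorname{diag}(m),\qquad m_j=\ell_{fy}^{-1}\ell_f, \tag{1}
$$

to learners whose Hessian is singular or undefined. Here $J$ is the derivative of the predictions with respect to the training targets, $\mathcal I$ is their derivative with respect to the sample weights, and $\ell$ is the per-example loss. Canonical-link losses make $m_j$ the residual $r_j$.

Geertsema and Geertsema (2026) prove (1) by expressing both operators through the inverse Hessian of the training objective. Many learners have no such inverse. Optimal regression trees involve a discrete search, and ReLU networks can have their minima at kinks. Rotating the query and key matrices of an attention head together changes neither the outputs nor an L2 penalty, so the Hessian is singular at every stationary point that the rotation moves. In these cases even the existence of $J$ and $\mathcal I$ needs proof.

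We work with the training outputs in place of the parameters and obtain three results.

*Arbitrary learners* (Theorem 3.3). The parameter set may be any set, and the model and regulariser any functions, provided that minimisers exist and have locally bounded outputs. For the training outputs, $J$ exists at almost every target vector. Wherever it exists, $\mathcal I$ exists and (1) holds. For scalar losses the identity passes to arbitrary held-out predictions, in a sense that an example shows to be sharp.

*Degenerate stationary points* (Theorems 4.2 and 4.3). For definable models and generic targets, every branch of stationary points satisfies an exact finite identity for its predictions $F$:

$$
F(\mathbf y,\mathbf 1+\epsilon)=F(\mathbf y+\delta(\epsilon),\mathbf 1),\qquad \delta(\epsilon)=\operatorname{diag}(m)\epsilon+o(\|\epsilon\|).
$$

The original theorem is a special case of Theorem 4.2, and (1) is the first of a family of identities covering all orders (Corollary 5.1).

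*Selection by gradient flow* (Theorem 5.2). The results above allow any rule for choosing among tied solutions that depends only on the solution set. Gradient flow need not be such a rule. We compute the leading term of the resulting error in (1) and characterise the analytic models for which the error always vanishes.

## 2 Related work

**Table 1.** Sensitivity results, grouped by what they conclude.

| Source | Learner | Conclusion |
|---|---|---|
| **Panel A. Sensitivity to targets** | | |
| Hansen and Sokol (2014) | Least squares over a closed set | Training $J$ exists almost everywhere |
| Nobel et al. (2024) | Linear, structured convex penalty | Formula for training $J$ at a stable active set |
| **Panel B. Weights in terms of targets** | | |
| Geertsema and Geertsema (2026) | $C^2$, invertible Hessian | Identity (1) |
| **Theorem 3.3** | Arbitrary, minimisers | Existence and identity (1) |
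| **Theorem 4.3** | Definable, all stationary points | Existence and identity at all orders |
| **Theorem 5.2** | Analytic, gradient-flow interpolant | Necessary and sufficient condition for (1) |

Almost-everywhere differentiability of nearest-point maps goes back to Asplund (1973), and Hansen and Sokol (2014) use it to study degrees of freedom. Part (a) of Theorem 3.3 follows that line, with the twist condition of optimal transport (Villani, 2009) in place of squared error. Our contribution there is the passage to sample weights in parts (b) and (c). Nobel et al. (2024) relate approximate leave-one-out to the target Jacobian through a rescaling that involves $\ell_{fy}$.

Trading a change of weight for a change of target is the idea of the leave-one-out lemma (Craven and Wahba, 1979; Xiang and Wahba, 1996). Geertsema and Geertsema note its first-order form. Theorem 4.2 combines it with a contraction argument in the style of Robinson (1980). The dimension count in Theorem 4.3 follows Drusvyatskiy, Ioffe and Lewis (2016). Their generic perturbations include linear tilts of the parameters, which destroy symmetries. We perturb only the targets, so degenerate stationary sets remain. The higher-order influence of Giordano, Jordan and Broderick (2019) requires an invertible Hessian.

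For singular Hessians, Mlodozeniec et al. (2025) show that unrolled differentiation approaches a pseudoinverse formula, up to a null-space term that they leave undetermined. Theorem 5.2 identifies that term to leading order for interpolating gradient flow. Zhai et al. (2023) show that reweighting has essentially no effect on the limit for linear models and sufficiently wide networks, while Roberts, Yaida and Hanin (2022) find dependence on the training algorithm at finite width. Lie brackets of gradient fields appear in Li et al. (2022), Marcotte, Gribonval and Peyré (2023) and Whittle et al. (2026). The sufficiency half of Theorem 5.2 is the standard Frobenius argument from that literature. To our knowledge, the formula for influence and the almost-everywhere converse are new.

## 3 The modulation identity for arbitrary learners

**Setup.** Let $\Theta$ be any set and $R:\Theta\to\mathbb R$ any function. A parameter $\theta$ has training outputs $f(\theta)=(f_1(\theta),\dots,f_N(\theta))\in\mathbb R^n$, where $f_j(\theta)\in\mathbb R^d$ and $n=Nd$. Targets $y_j$ range over an open subset of $\mathbb R^d$, and the loss $\ell(f,y)$ is $C^2$. The objective is

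$$
\mathcal L(\theta;\mathbf y,\mathbf w)=L(f(\theta),\mathbf y,\mathbf w)+R(\theta),\qquad L(f,\mathbf y,\mathbf w)=\sum_j w_j\ell(f_j,y_j).
$$

A factor $1/N$ in front of the sum can be removed by rescaling $R$.

Subscripts on $\ell$ and $L$ denote derivatives, so $\ell_{fy}$ is the Jacobian in $y$ of the gradient $\ell_f$. At fitted outputs $f^\star$ and observed targets $\mathbf y^\star$, put $m_j=\ell_{fy}^{-1}\ell_f\in\mathbb R^d$. Let $\operatorname{diag}(m)$ be the $n\times N$ matrix that sends $\epsilon$ to $(\epsilon_jm_j)_j$. At $(f^\star,\mathbf y^\star,\mathbf 1)$,

$$
L_{fw}=L_{fy}\operatorname{diag}(m). \tag{2}
$$

Write $\mathcal S(\mathbf y,\mathbf w)$ for the set of minimisers, and fix an open set $\mathcal Y$ of target vectors. This section makes two assumptions.

**(A1)** The matrix $\ell_{fy}$ is invertible everywhere, and $f\mapsto\ell_y(f,y)$ is injective for each $y$.

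**(A2)** Each $(\mathbf y,\mathbf 1)$ with $\mathbf y\in\mathcal Y$ has a neighbourhood on which minimisers exist and their outputs lie in a fixed ball.

For $d=1$, (A1) says only that $\ell_{fy}$ never vanishes. It holds in any dimension for canonical-link losses $\ell=h(f)-y^\top f+g(y)$, which have $m_j=y_j-\nabla h(f_j)=r_j$. Softmax cross-entropy, written in logit differences, is one of them. Under squared error, (A2) holds whenever $R$ is bounded below and minimisers exist.

**Definition 3.1 (Read-out).** A *read-out* is any map $Q$ from subsets of $\Theta$ to prediction vectors. It gives predictions $F(\mathbf y,\mathbf w)=Q(\mathcal S(\mathbf y,\mathbf w))$. We write $J=\partial F/\partial\mathbf y$ and $\mathcal I=\partial F/\partial\mathbf w$ at $(\mathbf y^\star,\mathbf 1)$ when these exist.

Examples are a held-out prediction on which all solutions agree, and the prediction of the solution of least norm.

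**Definition 3.2 (Regular targets).** A vector $\mathbf y^\star\in\mathcal Y$ is *regular* if, for some choice of $\theta(\mathbf y)\in\mathcal S(\mathbf y,\mathbf 1)$, the map $\mathbf y\mapsto f(\theta(\mathbf y))$ is differentiable at $\mathbf y^\star$. Its value there is $f^\star$ and its derivative is $J_{\rm tr}$.

A set $G\subset\mathbb R$ has *density one at zero* if $[-\rho,\rho]\setminus G$ has outer measure $o(\rho)$ as $\rho\to0$.

**Theorem 3.3 (Modulation identity for arbitrary learners).** *Assume (A1) and (A2).*

*(a) Almost every $\mathbf y^\star\in\mathcal Y$ is regular.*

*(b) At every regular $\mathbf y^\star$, uniformly over $\theta\in\mathcal S(\mathbf y^\star+\delta,\mathbf 1+\epsilon)$,*

$$
f(\theta)=f^\star+J_{\rm tr}\bigl(\delta+\operatorname{diag}(m)\epsilon\bigr)+o(\|\delta\|+\|\epsilon\|). \tag{3}
$$

*In particular, influence on the training outputs exists and equals $J_{\rm tr}\operatorname{diag}(m)$.*

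*(c) Let $d=1$ and let $\mathbf y^\star$ be regular. For each $j$ there are a set $G$ of density one at zero and numbers $\delta(t)=m_jt+o(t)$ such that*

$$
\mathcal S(\mathbf y^\star,\mathbf 1+te_j)=\mathcal S(\mathbf y^\star+\delta(t)e_j,\mathbf 1)\qquad(t\in G). \tag{4}
$$

*Hence, for every read-out for which $J$ exists, the derivative in $w_j$ along $G$ exists and equals $m_jJ_{:,j}$. Identity (1) therefore holds whenever both sides exist.*

*Proof.* We work near a point $(\mathbf y^\star,\mathbf 1)$. Take a closed ball $B$ from (A2) and discard every $\theta$ with $f(\theta)\notin B$, which changes no nearby solution set. Positive constants $c,C$ may change from line to line.

*Step 1 (the optimal value).* Let $V(\mathbf y)=\min_\theta\mathcal L(\theta;\mathbf y,\mathbf 1)$. Since $L_{yy}$ is locally bounded uniformly over $B$, the function $V-C\|\mathbf y\|^2$ is locally a finite infimum of concave functions. It is therefore concave, and $V$ is locally Lipschitz. Alexandrov's theorem states that a finite concave function has a second-order Taylor expansion almost everywhere (Evans and Gariepy, 1992, §6.4). So at almost every $\mathbf y^\star$,

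$$
V(\mathbf y^\star+\delta)=V(\mathbf y^\star)+p^\top\delta+\tfrac12\delta^\top V_2\delta+o(\|\delta\|^2) \tag{5}
$$

for some vector $p$ and symmetric matrix $V_2$.

Expansion (5) also holds at every regular point. Put $\mathbf y_s=\mathbf y^\star+s\delta$. The objective at the fixed parameter $\theta(\mathbf y_s)$ bounds $V$ from above and touches it at $\mathbf y_s$. Thus, for almost every $s\in[0,1]$,

$$
\tfrac{d}{ds}V(\mathbf y_s)=L_y\bigl(f(\theta(\mathbf y_s)),\mathbf y_s,\mathbf 1\bigr)^\top\delta .
$$

Inserting $f(\theta(\mathbf y_s))=f^\star+sJ_{\rm tr}\delta+o(\|\delta\|)$ and integrating gives (5).

Steps 2 and 3 show that (5) implies (3) for some matrix $J_{\rm tr}$. This proves both (a) and (b).

*Step 2 (quadratic growth in the outputs).* Let $\mathcal E(\theta)=\mathcal L(\theta;\mathbf y^\star,\mathbf 1)-V(\mathbf y^\star)$, and abbreviate $L_y(f)=L_y(f,\mathbf y^\star,\mathbf 1)$. For all $\theta$ and all $\delta$ in a fixed small ball,

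$$
p^\top\delta-C\|\delta\|^2\le V(\mathbf y^\star+\delta)-V(\mathbf y^\star)\le\mathcal E(\theta)+L_y(f(\theta))^\top\delta+C\|\delta\|^2 .
$$

Enlarge $C$ so that $\delta=(p-L_y(f(\theta)))/(4C)$ always lies in that ball. This choice gives

$$
\mathcal E(\theta)\ge\|p-L_y(f(\theta))\|^2/(8C).
$$

Fix a minimiser $\theta^\star$, with outputs $f^\star$. Then $p=L_y(f^\star)$. By (A1), the map $L_y$ is injective and has an invertible derivative at $f^\star$, so $\|L_y(f)-p\|\ge c\|f-f^\star\|$ on the compact set $B$. Hence

$$
\mathcal E(\theta)\ge c\|f(\theta)-f^\star\|^2\quad\text{for all }\theta. \tag{6}
$$

*Step 3 (comparing the two perturbations).* Write

$$
z=(\mathbf y,\mathbf w),\quad z^\star=(\mathbf y^\star,\mathbf 1),\quad \zeta=(\delta,\epsilon),\quad \bar\zeta=\delta+\operatorname{diag}(m)\epsilon,\quad x=f(\theta)-f^\star .
$$

Then $\mathcal L(\theta;z^\star+\zeta)-\mathcal L(\theta^\star;z^\star+\zeta)=\mathcal E(\theta)+\Delta(x,\zeta)$, where

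$$
\Delta(x,\zeta)=\int_0^1\!\!\int_0^1x^\top L_{fz}(f^\star+sx,z^\star+s'\zeta)\,\zeta\,ds\,ds' .
$$

Let $V_0(\zeta)\le0$ be the minimum of $\mathcal E+\Delta$ over $\theta$. Since $|\Delta|\le C\|x\|\|\zeta\|$, (6) shows that every minimiser has $\|x\|\le C\|\zeta\|$. Put $D=L_{fy}(f^\star,z^\star)$. For $x=O(\|\zeta\|)$, continuity of $L_{fz}$ and (2) give

$$
\Delta(x,\zeta)=x^\top D\bar\zeta+o(\|\zeta\|^2).
$$

The perturbations $\zeta$ and $(\bar\zeta,0)$ have the same leading term. Evaluating each problem at a minimiser of the other, and then using (5), yields

$$
V_0(\zeta)=V_0(\bar\zeta,0)+o(\|\zeta\|^2)=\tfrac12\bar\zeta^\top A\bar\zeta+o(\|\zeta\|^2),\qquad A=V_2-L_{yy}(f^\star,z^\star).
$$

Now take any minimiser for $\zeta$, with displacement $x$. Use it as a competitor for the perturbation $(\bar\zeta+\eta,0)$, where $\|\eta\|\le\|\zeta\|$. This gives

$$
V_0(\bar\zeta+\eta,0)\le V_0(\zeta)+x^\top D\eta+o(\|\zeta\|^2),
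$$

and therefore

$$
(A\bar\zeta-D^\top x)^\top\eta\le\tfrac12\|A\|\|\eta\|^2+o(\|\zeta\|^2),
$$

uniformly in $\eta$ and in the minimiser. For fixed $s\in(0,1]$, maximising over $\|\eta\|=s\|\zeta\|$ gives

$$
\|A\bar\zeta-D^\top x\|\le\tfrac12\|A\|s\|\zeta\|+o(\|\zeta\|)/s .
$$

Since $s$ is arbitrary, $x=D^{-\top}A\bar\zeta+o(\|\zeta\|)$. This is (3).

*Step 4 (growth at most nearby weights).* For (c), put $\lambda(\theta)=\ell(f_j(\theta),y_j^\star)$.

If $m_j=0$, then $\ell_f(f_j^\star,y_j^\star)=0$, and (6) gives $|\lambda(\theta)-\lambda(\theta^\star)|\le C\mathcal E(\theta)$. Adding $t\lambda$ to the objective then leaves the minimisers unchanged for small $t$, so (4) holds with $\delta(t)=0$.

Suppose $m_j\ne0$. For $|t|\le t_0$, with $t_0$ small, choose $\theta_t\in\mathcal S(\mathbf y^\star,\mathbf 1+te_j)$ and set $g(t)=\lambda(\theta_t)$. Adding the optimality inequalities for two values of $t$ shows that $g$ is non-increasing. By (b), $|g(t)-g(0)|\le C_0|t|$.

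Fix $\kappa\ge\max(1,3C_0)$, and call $t$ *good* if

$$
|g(s)-g(t)|\le\kappa|s-t|\quad\text{for all }|s|\le t_0 .
$$

For $|t|\le\rho$ and $|s|\ge2\rho$ this inequality is automatic. The Stieltjes measure $\mu$ of $-g$ on $[-2\rho,2\rho]$ has mass at most $4C_0\rho$. Any $t\in[-\rho,\rho]$ that is not good satisfies $\mu([t-s,t+s])>\kappa s$ for some $s>0$. By the Hardy–Littlewood weak-type inequality, such $t$ have outer measure at most $C\rho/\kappa$, with $C$ independent of $\kappa$.

Let $t$ be good and small. Write $U(t)$ for the optimal value at weights $\mathbf 1+te_j$, and $\mathcal E_t(\theta)$ for the excess of $\theta$ over it. For $|s|\le t_0/2$,

$$
\mathcal E_t(\theta)+s\lambda(\theta)\ge U(t+s)-U(t)\ge s\,g(t+s)\ge s\,g(t)-\kappa s^2 .
$$

Fix a compact interval $I$ around $f_j^\star$ on which $\ell_f(\cdot,y_j^\star)\ne0$ and $\ell(\cdot,y_j^\star)$ varies by at most $t_0$. Put $a_t=f_j(\theta_t)$. Taking $s=(g(t)-\lambda(\theta))/(2\kappa)$ gives

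$$
\mathcal E_t(\theta)\ge\frac c\kappa\,|f_j(\theta)-a_t|^2\quad\text{whenever }f_j(\theta)\in I. \tag{7}
$$

*Step 5 (exchanging the weight for a target).* Define $\delta(t)$, by the implicit function theorem, through

$$
\ell_f(a_t,y_j^\star+\delta(t))=(1+t)\,\ell_f(a_t,y_j^\star).
$$

Since $a_t\to f_j^\star$, we have $\delta(t)=m_jt+o(t)$. The two objectives in (4) differ by $\chi_t(f_j(\theta))$, where

$$
\chi_t(a)=\ell(a,y_j^\star+\delta(t))-(1+t)\,\ell(a,y_j^\star).
$$

Here $\chi_t'(a_t)=0$, and $\sup_I|\chi_t''|\to0$ as $t\to0$. For all sufficiently small good $t$, (7) therefore gives

$$
\tfrac12\mathcal E_t(\theta)\le\mathcal E_t(\theta)+\chi_t(f_j(\theta))-\chi_t(a_t)\le\tfrac32\mathcal E_t(\theta)\quad\text{whenever }f_j(\theta)\in I .
$$

So the two objectives have the same minimisers over $\{f_j\in I\}$. By (b), that set contains all global minimisers of both, and (4) follows. The set where (4) fails thus has upper density at most $C/\kappa$ at zero. As $\kappa$ is arbitrary, this proves (c). ∎

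**Remark 3.4 (Density one is needed).** Take $N=1$, $\ell=\frac12(f-y)^2$, $\Theta=[-1,1]$, $f(\theta)=\theta$ and $y^\star=1$. Let $\varphi$ interpolate $\theta^2/2$ linearly between the nodes $0,\pm1,\pm\frac12,\pm\frac13,\dots$, and set $R=\varphi-\theta^2/2+\theta$. Read out $\theta\sin(\pi/\theta)$, extended by zero at the origin, at the minimiser of least norm.

At unit weight that minimiser is a node nearest to $y-1$. So $J_{\rm tr}=1$, $m=1$ and $J=0$. At weight $1+t$ with $t>0$, the objective is $\varphi(\theta)+\frac t2(\theta-1)^2$ plus a constant. Its unique minimiser is continuous in $t$ and equals $t+o(t)$. The difference quotient of the read-out therefore oscillates between values near $-1$ and $1$, and the ordinary derivative does not exist.

**Remark 3.5 (Hard labels).** Steps 1–3 use only two properties of the targets: $L_{fy}$ is invertible and $f\mapsto L_y$ is injective. If $d=1$ and each $\ell_f(\cdot,y_j)$ never vanishes, the weights have both properties too. This is the case for logistic loss with labels in $\{0,1\}$. Exchange the roles of $\mathbf y$ and $\mathbf w$, in (A2) as well as in the proof. Then at *every* such label vector and almost every positive $\mathbf w$, both derivatives of the training outputs exist, and $\mathcal I_{\rm tr}\operatorname{diag}(\mathbf w)=J_{\rm tr}\operatorname{diag}(m)$.

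## 4 Stationary points and finite changes of weight

Training need not reach a global minimum. This section covers local minima and saddles, and proves that both sensitivities exist for held-out predictions.

A *stationarity rule* is any set $\Lambda\subset\Theta\times\mathbb R^n$. Its solutions are

$$
\mathcal C(\mathbf y,\mathbf w)=\{\theta:(\theta,L_f(f(\theta),\mathbf y,\mathbf w))\in\Lambda\}.
$$

Write $\mathcal C_B$ for the solutions with outputs in a ball $B$. If $\Theta\subset\mathbb R^P$ is open and $f,R$ are locally Lipschitz, the rule

$$
\Lambda=\{(\theta,u):0\in\partial(u^\top f+R)(\theta)\}, \tag{8}
$$

with $\partial$ the Clarke subdifferential, gives exactly the Clarke stationary points of $\mathcal L$. Indeed, for $u=L_f(f(\theta),\mathbf y,\mathbf w)$, the difference $\mathcal L-u^\top f-R$ has Lipschitz constant tending to zero on balls shrinking to $\theta$.

**Definition 4.1 (Branch).** A *branch* through $(\mathbf y^\star,f^\star)$ is a Lipschitz map $\phi$ with $\phi(\mathbf y^\star)=f^\star$ such that $f(\mathcal C_B(\mathbf y,\mathbf 1))=\{\phi(\mathbf y)\}$ for some closed ball $B$ centred at $f^\star$ and all $\mathbf y$ near $\mathbf y^\star$. The predictions on the branch are $F=Q(\mathcal C_B)$.

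Only the outputs have to be locally unique. The parameters may form a continuum.

**Theorem 4.2 (Finite modulation identity).** *Suppose a branch passes through $(\mathbf y^\star,f^\star)$ and each $\ell_{fy}(f_j^\star,y_j^\star)$ is invertible. For a sufficiently small ball $B$ and all small $\epsilon$, there is $\delta(\epsilon)=\operatorname{diag}(m)\epsilon+o(\|\epsilon\|)$ with*

$$
\mathcal C_B(\mathbf y^\star,\mathbf 1+\epsilon)=\mathcal C_B(\mathbf y^\star+\delta(\epsilon),\mathbf 1). \tag{9}
$$

*For every read-out, if $J$ exists then $\mathcal I$ exists and (1) holds.*

*Proof. Step 1 (matching loss gradients).* For small $B$ and $\epsilon$, the implicit function theorem gives a $C^1$ map $\tau(f,\epsilon)$ with

$$
L_f(f,\mathbf y^\star+\tau(f,\epsilon),\mathbf 1)=L_f(f,\mathbf y^\star,\mathbf 1+\epsilon),\qquad\tau(f,0)=0. \tag{10}
$$

By (2), $\partial_\epsilon\tau(f^\star,0)=\operatorname{diag}(m)$. By the definition of $\mathcal C$, a parameter with outputs $f\in B$ is a solution at $(\mathbf y^\star,\mathbf 1+\epsilon)$ exactly when it is one at $(\mathbf y^\star+\tau(f,\epsilon),\mathbf 1)$.

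*Step 2 (a fixed point).* As $\epsilon\to0$, both $\tau$ and $\partial_f\tau$ tend to zero uniformly on $B$. So $f\mapsto\phi(\mathbf y^\star+\tau(f,\epsilon))$ is a contraction of $B$ into itself. Let $\hat f$ be its fixed point and put $\delta(\epsilon)=\tau(\hat f,\epsilon)$. Since $\hat f\to f^\star$, the expansion of $\delta(\epsilon)$ follows.

By Step 1 and Definition 4.1, the outputs of any element of the left side of (9) are a fixed point of the contraction, and so equal $\hat f$. Elements of the right side have outputs $\phi(\mathbf y^\star+\delta(\epsilon))=\hat f$. Step 1 with $f=\hat f$ now gives (9). ∎

This contains the theorem of Geertsema and Geertsema (2026) and their softmax proposition. Under their hypotheses, restrict $\Theta$ to a small neighbourhood of the fitted parameters. The invertible Hessian then supplies the branch and $J$.

We next show that branches exist without any such hypothesis. *Definable* refers to a fixed o-minimal expansion of the real field. Networks built from affine maps, products, ReLU, tanh, softmax and normalisation are definable in the real exponential field, which is o-minimal (Wilkie, 1996). So are the usual losses and the L0, L1 and L2 penalties. A read-out is definable if it turns definable families of sets into definable functions. A definable prediction at the solution of least norm is an example, with ties broken lexicographically and a default value where there is no such solution.

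We use three standard facts. The first two are in van den Dries (1998), and the third is the projection formula of Bolte et al. (2007).

- **Cell decomposition.** A definable set splits into finitely many $C^k$ cells on which given definable maps are $C^k$. The cells can be taken cylindrical over the leading coordinates. Taking closures preserves dimension.
- **Definable choice.** A definable family of nonempty sets has a definable selection.
- **Projection formula.** The domain of a definable locally Lipschitz function splits into finitely many definable $C^1$ manifolds. On each, the function is $C^1$, and every Clarke subgradient has tangential component equal to the gradient of the restriction.

**Theorem 4.3 (Every stationary point of a definable model).** *Let $\Theta\subset\mathbb R^P$, $f$, $R$, $\ell$ and $Q$ be definable, let $\ell_{fy}$ be invertible everywhere, and fix $k\ge1$.*

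*(a) Suppose $\Theta$ is open and $f,R$ are locally Lipschitz. For all $\mathbf y^\star$ outside a closed null set, the Clarke stationary points have finitely many output vectors. Each lies on a branch on which $\phi$ and $F(\cdot,\mathbf 1)$ are $C^k$. On every such branch, $J$ and $\mathcal I$ exist, and (1) and (9) hold.*

*(b) Suppose instead that (A1) and (A2) hold, with no continuity required of $f$ or $R$. At almost every $\mathbf y^\star\in\mathcal Y$, the training outputs and $F(\cdot,\mathbf 1)=Q(\mathcal S(\cdot,\mathbf 1))$ are locally $C^k$, and (1) and (9) hold with $\mathcal S$ in place of $\mathcal C_B$.*

*Proof. Step 1 (strata).* In case (a), take the rule (8). Apply the projection formula to $R$ and to each coordinate of $f$, and take a common refinement of the partitions. By the Clarke sum rule, whenever $(\theta,u)\in\Lambda$ and $\theta$ lies in the stratum $\mathcal M$,

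$$
\theta\text{ is a critical point of }(u^\top f+R)|_{\mathcal M}. \tag{11}
$$

In case (b), partition $\Theta$ into cells on which $f$ and $R$ are $C^1$, and define $\Lambda$ by (11). Every minimiser then lies in $\mathcal C$. In both cases $\Lambda$ is definable.

*Step 2 (dimension).* Let $\Gamma=\{(f(\theta),u):(\theta,u)\in\Lambda\}\subset\mathbb R^{2n}$. Choose a definable witness $\theta(x,u)$ for each $(x,u)\in\Gamma$. Split $\Gamma$ into $C^2$ cells on which the witness stays in one stratum and both $\theta$ and $R\circ\theta$ are $C^2$. On each cell, (11) gives

$$
u^\top dx+d(R\circ\theta)=0 .
$$

Taking the exterior derivative gives $\sum_i du_i\wedge dx_i=0$ on the cell. This two-form is nondegenerate on $\mathbb R^{2n}$, so it can vanish only on subspaces of dimension at most $n$. Hence $\dim\Gamma\le n$.

*Step 3 (branches).* The map $(\mathbf y,x)\mapsto(x,L_f(x,\mathbf y,\mathbf 1))$ is a local diffeomorphism. The preimage of $\Gamma$ is

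$$
\Gamma'=\{(\mathbf y,f(\theta)):\theta\in\mathcal C(\mathbf y,\mathbf 1)\},
$$

which therefore also has dimension at most $n$. Decompose $\Gamma'$ into $C^k$ cells cylindrical over $\mathbf y$. Over an open cell of targets, the dimension bound forces $\Gamma'$ to be a finite union of disjoint graphs of $C^k$ maps. Each graph is a branch at each of its points.

The read-out along a graph is definable, so it is $C^k$ off a closed set of dimension less than $n$. Remove these finitely many sets and the closures of the non-open cells of targets. Theorem 4.2 applies at every remaining $\mathbf y^\star$, which proves (a).

*Step 4 (minimisers).* For (b), apply Step 3 to the definable read-out $A\mapsto Q(\arg\min_AR)$, and take $\mathbf y^\star$ to be regular as well. By (3), all minimisers for nearby $(\mathbf y,\mathbf w)$ have outputs in $B$. On either side of (9), all elements share one output vector, so the minimisers are exactly the elements with least $R$. The conclusions for the branch therefore pass to $\mathcal S$. ∎

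## 5 Implications for influence

The finite identity determines every derivative in the weights from derivatives in the targets. For $d=1$, let

$$
M_j(\delta)=\frac{\ell_f\bigl(\phi_j(\mathbf y^\star+\delta),y_j^\star\bigr)}{\int_0^1\ell_{fy}\bigl(\phi_j(\mathbf y^\star+\delta),y_j^\star+s\delta_j\bigr)\,ds},\qquad M_j(0)=m_j .
$$

For a canonical link, $M_j(\delta)$ is the residual of the refitted model against the original target.

**Corollary 5.1 (Higher-order influence).** *In Theorem 4.2, let $d=1$, let $\ell$ be smooth, and let $\phi$ and $F(\cdot,\mathbf 1)$ be $C^{k+1}$, as Theorem 4.3 provides. For a multi-index $\alpha$ with $1\le|\alpha|\le k$ and support $A$,*

$$
\partial_{\mathbf w}^\alpha F=\partial_\delta^\alpha\Bigl[F(\mathbf y^\star+\delta,\mathbf 1)\prod_{j\in A}M_j^{\alpha_j-1}\,\det\bigl(M_j1_{j=l}-\delta_j\partial_lM_j\bigr)_{j,l\in A}\Bigr]_{\delta=0}.
$$

*Proof.* Equation (10) at $\hat f=\phi(\mathbf y^\star+\delta)$ reads $\delta_j=\epsilon_jM_j(\delta)$. Set $\epsilon_j=0$, and hence $\delta_j=0$, outside $A$. For such a system of formal power series with all $M_j(0)\ne0$, the inversion formula of Good (1960) states that

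$$
[\epsilon^\alpha]\,\Phi(\delta(\epsilon))=[\delta^\alpha]\,\Phi(\delta)\,M(\delta)^\alpha\det\bigl(1_{j=l}-\delta_j\partial_lM_j/M_j\bigr),
$$

where brackets extract coefficients. Apply it to Taylor expansions, with $\Phi=F(\mathbf y^\star+\cdot,\mathbf 1)$, and use (9). Both sides of the stated identity are polynomials in the Taylor coefficients of $\Phi$ and $M$, so it also holds when some $m_j=0$. ∎

The case $|\alpha|=1$ is (1).

A second implication concerns interpolation. Geertsema and Geertsema deduce from (1) that influence vanishes with the residuals, which they call *interpolation collapse*. Our theorems extend this to degenerate solution sets under any read-out. An algorithm, however, can use the weights to choose among the same interpolants.

Take $d=1$, squared error and $R=0$. Let $f:\mathbb R^P\to\mathbb R^N$ and a scalar prediction $q$ be real analytic. Write $\psi_j=\nabla f_j$, $\Psi=[\psi_1\cdots\psi_N]$, $K=\Psi^\top\Psi$ and $W=\operatorname{diag}(\mathbf w)$. Gradient flow is

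$$
\dot\theta=\Psi(\theta)W(\mathbf y-f(\theta)),\qquad\theta(0)=\theta_0 .
$$

Let $\mathcal U$ be the set of $(\theta_0,\mathbf y)$ for which the flow with unit weights converges to an interpolant $\theta_\infty$ with $K(\theta_\infty)$ invertible. Now set $F=q(\theta_\infty)$. All residuals vanish on $\mathcal U$, so (1) asserts that $\mathcal I=0$.

Where $K$ is invertible, let $\Pi=I-\Psi K^{-1}\Psi^\top$ and define

$$
\omega_{jk}=\Pi\bigl(\nabla^2f_k\,\psi_j-\nabla^2f_j\,\psi_k\bigr),\qquad\Omega_{jk}=\nabla q^\top\omega_{jk}.
$$

Thus $\omega_{jk}$ is the part of the Lie bracket $[\psi_j,\psi_k]$ outside the span of the output gradients. Let $\mathcal T(A)$ be the solution $X$ of $KX+XK=A$.

**Theorem 5.2 (Gradient-flow dichotomy).** *The set $\mathcal U$ is open, and $J$ and $\mathcal I$ exist on it.*

*(a) If $K(\theta_0)$ is invertible and $v=\mathbf y-f(\theta_0)$ is small, then, with $\mathcal T$ and $\Omega$ evaluated at $\theta_0$,*

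$$
\mathcal I_l=\sum_k\mathcal T(\Omega)_{lk}\,\mathcal T(vv^\top)_{lk}+O(\|v\|^3). \tag{12}
$$

*(b) If every $\omega_{jk}$ vanishes identically, then (1) holds on all of $\mathcal U$, for every $q$.*

*(c) If $\Omega\ne0$ at even one parameter value, then (1) fails at almost every point of $\mathcal U$.*

*Proof.* See Appendix A. ∎

If the hypothesis of (b) fails, then (c) applies with $q$ equal to some coordinate of $\theta$. The Frobenius condition $\omega\equiv0$ is therefore necessary and sufficient. It fails for ordinary predictions of ordinary networks.

**Corollary 5.3 (Influence without residuals).** *Consider a one-hidden-layer tanh network with biases and width at least $N\ge2$. Let $q$ be its output at $z$, where $x_1,\dots,x_N,z$ are distinct inputs. Then $\mathcal U$ is nonempty, and almost everywhere on it,*

$$
J\operatorname{diag}(r)=0\quad\text{and}\quad\mathcal I\ne0 .
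$$

*Proof.* See Appendix B. ∎

## 6 Limitations

The existence statements exclude a null set of targets, as they must, since a model search can jump at a tie. At a prescribed target vector, one must check regularity or the existence of a branch, or use generic weights as in Remark 3.5. For $d>1$, our results on held-out predictions need a branch or definability.

We do not bound the neighbourhood on which (9) holds, so it need not reach the deletion of a training point. Greedy fitting and early stopping are not covered. Theorem 5.2 gives the size of influence only for targets near the initial outputs, and we report no experiments. Finally, the condition on $\ell_{fy}$ cannot simply be dropped, as the Huber example of Geertsema and Geertsema shows.

## References

- Asplund, E. (1973). Differentiability of the metric projection in finite-dimensional Euclidean space. *Proc. Amer. Math. Soc.* 38.
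- Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Geertsema, P. and Geertsema, S. (2026). Influence is the target-response Jacobian times residuals. arXiv:2610.27689.
- Giordano, R., Jordan, M. I. and Broderick, T. (2019). A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.
- Good, I. J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.* 56.
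- Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.
- Li, Z., Wang, T., Lee, J. D. and Arora, S. (2022). Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*.
- Marcotte, S., Gribonval, R. and Peyré, G. (2023). Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*.
- Mlodozeniec, B., Reid, I., Power, S., Krueger, D., Erdogdu, M., Turner, R. E. and Grosse, R. (2025). Distributional training data attribution: what do influence functions sample? arXiv:2506.12965.
- Nobel, P., LeJeune, D. and Candès, E. J. (2024). RandALO: out-of-sample risk estimation in no time flat. arXiv:2409.09781.
- Roberts, D. A., Yaida, S. and Hanin, B. (2022). *The Principles of Deep Learning Theory*. Cambridge University Press.
- Robinson, S. M. (1980). Strongly regular generalized equations. *Math. Oper. Res.* 5.
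- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Whittle, G., Vaidhyanathan, P., Ziomek, J., Ares, N. and Osborne, M. A. (2026). Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- Xiang, D. and Wahba, G. (1996). A generalized approximate cross validation for smoothing splines with non-Gaussian data. *Statist. Sinica* 6.
- Zhai, R., Dan, C., Kolter, J. Z. and Ravikumar, P. (2023). Understanding why generalized reweighting does not improve over ERM. *ICLR*.

## Appendix A Gradient flow

*Proof of Theorem 5.2. Step 1 (the limit is analytic).* Fix $\bar\theta$ with $\bar K=K(\bar\theta)$ invertible, and take $0<\gamma<\lambda_{\min}(\bar K)$. Consider the system

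$$
\theta(t)=\theta_0+\int_0^t\Psi(\theta(s))Wr(s)\,ds,
$$

$$
r(t)=e^{-\bar Kt}(\mathbf y-f(\theta_0))-\int_0^te^{-\bar K(t-s)}\bigl(K(\theta(s))W-\bar K\bigr)r(s)\,ds
$$

on the Banach space of continuous paths with norm $\sup_t\|\theta(t)\|+\sup_te^{\gamma t}\|r(t)\|$.

At $(\theta_0,\mathbf y,\mathbf w)=(\bar\theta,f(\bar\theta),\mathbf 1)$ it has the constant solution $(\bar\theta,0)$. The right side is analytic near that solution, because the power series of $\Psi$ and $K$ converge in the supremum norm. Its derivative in $(\theta,r)$ there is $(\theta_1,r_1)\mapsto(\int_0^\cdot\Psi(\bar\theta)r_1,0)$, whose square is zero. The identity minus this derivative is therefore invertible.

The analytic implicit function theorem gives a nearby solution that is analytic in $(\theta_0,\mathbf y,\mathbf w)$. It satisfies $\dot r=-K(\theta)Wr=-\frac d{dt}f(\theta)$, so $r=\mathbf y-f(\theta)$ and $\theta$ is the gradient flow. The path stays near $\bar\theta$, and its limit $\theta_\infty=\theta_0+\int_0^\infty\Psi Wr$ is analytic and interpolates.

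For any point of $\mathcal U$, apply this with $\bar\theta$ equal to its limit, and compose with the flow over a long finite time. This shows that $\mathcal U$ is open and that $\theta_\infty$ is analytic near $\mathcal U\times\{\mathbf 1\}$. A trajectory together with its limit gives a path in $\mathcal U$. So every connected component of $\mathcal U$ contains a point of the form $(\bar\theta,f(\bar\theta))$.

*Step 2 (second-order expansion).* Evaluate $\Psi$, $K$, $\Pi$ and $\nabla^2f_k$ at $\theta_0$. To first order in $v$, the residual is $r_1(t)=e^{-KWt}v$ and the displacement of $\theta$ is $\Psi u(t)$, where

$$
u(t)=\int_0^tWr_1=K^{-1}(v-r_1(t)).
$$

Expanding $\Psi(\theta(t))$ and using $\Pi\Psi=0$ gives

$$
\Pi(\theta_\infty-\theta_0)=\sum_{j,k}Z_{jk}\,\Pi\nabla^2f_k\,\psi_j+O(\|v\|^3),\qquad Z=\int_0^\infty u\,\dot u^\top dt .
$$

Let a prime denote $\partial/\partial w_l$ at $\mathbf w=\mathbf 1$. By Step 1, the expansion may be differentiated in $\mathbf w$.

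Since $Z+Z^\top=K^{-1}vv^\top K^{-1}$ does not depend on $\mathbf w$, the matrix $Z'$ is skew-symmetric. Put $\Sigma=\int_0^\infty r_1r_1^\top dt$, which equals $\mathcal T(vv^\top)$ at $\mathbf w=\mathbf 1$. Then $KZ=vv^\top K^{-1}-\Sigma W$. With $E=e_le_l^\top$, this gives $KZ'=-\Sigma'-\Sigma E$. Subtracting the transpose yields

$$
KZ'+Z'K=E\Sigma-\Sigma E .
$$

The first-order term $\Psi K^{-1}v$ of $\theta_\infty$ does not depend on $\mathbf w$, so $\theta_\infty'=O(\|v\|^2)$. Differentiating $f(\theta_\infty)=\mathbf y$ gives $\Psi(\theta_\infty)^\top\theta_\infty'=0$, and hence $\theta_\infty'=\Pi\theta_\infty'+O(\|v\|^3)$. In the Frobenius inner product,

$$
\mathcal I_l=\tfrac12\bigl\langle\Omega,\mathcal T(E\Sigma-\Sigma E)\bigr\rangle+O(\|v\|^3).
$$

The operator $\mathcal T$ is self-adjoint and preserves skew-symmetry, so the leading term equals $\sum_k\mathcal T(\Omega)_{lk}\Sigma_{lk}$. This proves (a).

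*Step 3 (the integrable case).* Suppose $\omega\equiv0$, and let $K(\bar\theta)$ be invertible. By the Frobenius theorem there is, near $\bar\theta$, a submersion $\chi$ to $\mathbb R^{P-N}$ with $\ker D\chi=\operatorname{span}\{\psi_j\}$. The flow preserves $\chi$. The map $(f,\chi)$ is a local diffeomorphism because $K$ is invertible.

For data near $(\bar\theta,f(\bar\theta),\mathbf 1)$, the limit is therefore determined by $f(\theta_\infty)=\mathbf y$ and $\chi(\theta_\infty)=\chi(\theta_0)$. It does not depend on $\mathbf w$. So $\mathcal I$ vanishes on an open subset of every component of $\mathcal U$, and analyticity gives (b).

*Step 4 (the non-integrable case).* The function $(\det K)\,\Omega$ extends analytically to $\mathbb R^P$. If it is nonzero somewhere, it is nonzero on a dense set. By Step 1, every component of $\mathcal U$ then contains a point $(\theta_0,f(\theta_0))$ with $\Omega(\theta_0)\ne0$.

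At that point some row $l$ of $\mathcal T(\Omega)$ is nonzero. The matrices $\mathcal T(vv^\top)$ span the symmetric matrices, so the quadratic form in (12) is not identically zero. Thus the analytic function $\mathcal I$ is not identically zero on any component, and its zero set is null. This proves (c). ∎

## Appendix B Tanh networks

*Proof of Corollary 5.3.* It suffices to find a parameter with $K$ invertible and $\Omega\ne0$. Write the network as $a_0+\sum_ha_h\tanh(b_h^\top\bar x)$ with $\bar x=(x,1)$. Let $\sigma_{hj}$ and $\sigma'_{hj}$ be the values of $\tanh$ and $\tanh'$ in unit $h$ at $x_j$, and use the subscript $z$ likewise.

*Step 1 (the bracket).* The gradient $\psi_j$ has components $1$, $\sigma_{hj}$ and $a_h\sigma'_{hj}\bar x_j$ in $a_0$, $a_h$ and $b_h$. The $a_h$-component of $\nabla^2f_k\,\psi_j$ is $a_h\sigma'_{hj}\sigma'_{hk}\bar x_j^\top\bar x_k$, which is symmetric in $j,k$. So $[\psi_j,\psi_k]$ has only $b$-components, namely

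$$
\sigma_{hj}\sigma'_{hk}\bar x_k-\sigma_{hk}\sigma'_{hj}\bar x_j+O(a_h^2).
$$

Put $c=K^{-1}\Psi^\top\nabla q$, so that $\Pi\nabla q=\nabla q-\Psi c$. At $a=0$, provided $K$ is invertible there,

$$
\frac{\partial\Omega_{jk}}{\partial a_k}=\Bigl(\sigma'_{kz}\bar z-\sum_lc_l\sigma'_{kl}\bar x_l\Bigr)^{\!\top}\bigl(\sigma_{kj}\sigma'_{kk}\bar x_k-\sigma_{kk}\sigma'_{kj}\bar x_j\bigr). \tag{13}
$$

*Step 2 (saturated units).* Choose a direction $\xi$ along which $x_1,\dots,x_N,z$ have distinct projections. For $h\le N$, let unit $h$ compute $\tanh(1+T\xi^\top(x-x_h))$. Set the remaining $b_h$ and all of $a$ to zero, and put $\beta=\tanh1\in(0,1)$.

As $T\to\infty$, the matrix $(\sigma_{hj})_{h,j\le N}$ tends to a matrix $\Phi$ equal to $\beta I$ plus a skew-symmetric matrix with off-diagonal entries $\pm1$. So $\Phi$ is invertible, and $K\to\Phi^\top\Phi+\mathbf 1\mathbf 1^\top$, which is positive definite.

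Each entry of $\Psi^\top\nabla q$ tends to an integer plus or minus $\beta$, which is nonzero. Hence $c$ has a nonzero limit $c^\infty$. Choose $k$ with $c_k^\infty\ne0$, and any $j\ne k$. In (13), every $\sigma'$ tends to zero except $\sigma'_{kk}=1-\beta^2$, and $\sigma_{kj}\to\pm1$. The right side therefore tends to

$$
\pm\,c_k^\infty(1-\beta^2)^2\|\bar x_k\|^2\ne0 .
$$

For large $T$ and small $a_k\ne0$, the matrix $K$ is invertible and $\Omega_{jk}\ne0$. Theorem 5.2(c) completes the proof. ∎
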